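# The Exact Minimax Risk of Knowledge Transfer in High-Dimensional Time Dependent Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines the minimax estimation error, including its constant, for sparse regression with time series data and auxiliary studies. The covariates are independent Gaussian time series. The errors may be non-Gaussian, serially dependent and dependent across studies. We show that their law affects the risk through a single mutual information function. A penalized code length estimator comes arbitrarily close to the minimax risk without knowing which sources are informative or how similar they are. When $s\log(p/s)$ is proportional to the sample size, it also needs no knowledge of the error law. It then covers every stationary ergodic process with finite variance and entropy rate, with no mixing condition. For larger samples we obtain the sharp constant of transfer learning, and the exact discrepancy at which similarity stops helping. We also find the exact risk for random walk covariates.

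*Key words and phrases:* Entropy rate, high-dimensional time series, minimax risk, minimum description length, transfer learning.

## 1 Introduction

High-dimensional regressions are often fitted to short time series for which related series are available. For independent observations, Li, Cai and Li (2022) found the minimax rate of transfer from such auxiliary studies, and Tian and Feng (2023) treated generalized linear models. For a single time series, Basu and Michailidis (2015) and Wu and Wu (2016) bounded the error of the Lasso. Liu, Jia and Guo (2025) joined these two lines. Under functional dependence, they bounded the error of the Trans-Lasso, debiased it, and gave a rule for discarding dissimilar sources.

These time series results are upper bounds, and they deteriorate as the dependence grows. They do not say what a given form of dependence actually costs, or how much a given source is worth. We answer both questions exactly, for Gaussian covariates that are independent across coordinates and studies. Write $\Lambda=s\log(p/s)$, where $s$ is the sparsity and $p$ the dimension.

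First, we give a variational formula for the minimax squared error. It holds for a general joint error law whose information density obeys a law of large numbers.

Second, we evaluate the formula for time series. For one series of length $n$ with $\Lambda/n\to R>0$, the minimax risk is the root $v$ of

$$\mathsf H(\epsilon+\sqrt v\,x)-\mathsf H(\epsilon)=R. \tag{1.1}$$

Here $\mathsf H$ is the entropy rate, $\epsilon$ is the error process and $x$ is one covariate process. When $\Lambda/n\to0$, we obtain the exact constant in the transfer rate.

Third, one estimator approaches these values for all similarity levels and all informative sets at once. It has no source detection step.

Several earlier results are close to ours.

- For a single study with independent Gaussian errors and $s\log p=o(n)$, the constant $2\sigma^2\Lambda/n$ is due to Su and Candès (2016); see also Guo et al. (2024). Verzelen (2012) found the exponential growth in $\Lambda/n$, up to constants in the exponent.
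- For independent observations and discrete signals, Gamarnik and Zadik (2022) and Reeves, Xu and Zadik (2019) found an all-or-nothing transition. Luneau, Barbier and Macris (2020) found a staircase formula for the Bayes risk, which is the precursor of (3.1) below.
- Jin, Kim and Rao (2011) and Scarlett and Cevher (2017) studied support recovery as a channel coding problem.

To our knowledge, no exact minimax risk was known for general dependent errors. The transfer constant appears to be new even for independent Gaussian errors. Our estimator combines two-part codes (Barron and Cover, 1991) with the idea of decoding by compression (Ziv, 1985).

Section 2 introduces the model and the estimator. Section 3 states the general theory, Section 4 applies it to time series, and Section 5 discusses its limits. The proofs are in Sections S1–S5.

We write $|\cdot|_q$ for vector norms and $|\cdot|_F$ for the Frobenius norm. For a vector or matrix $\theta$, $|\theta|_0$ counts its nonzero rows, and $\theta_S$ sets the rows outside $S$ to zero. Inequalities between vectors are coordinatewise. Constants $c,C$ may change from line to line.

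## 2 Methodology

### 2.1 Model

We observe a target study $k=0$ and $M\ge0$ auxiliary studies,

$$y^{(k)}=X^{(k)}w^{(k)}+\epsilon^{(k)}\in\mathbb R^{n_k},\qquad k=0,\dots,M,\qquad w^{(0)}=\beta^*.$$

Let $\theta=(w^{(0)},\dots,w^{(M)})\in\mathbb R^{p\times(M+1)}$ and $N=\sum_kn_k$. We stack the equations as $y=X\theta+\epsilon\in\mathbb R^N$. Put $L=\log(p/s)$, so that $\Lambda=sL$. All quantities may depend on an index $n\to\infty$.

**Condition 1.** $M$ is fixed, $s\to\infty$, $p/s\to\infty$ and $\log N=o(\Lambda)$. All columns of all design matrices are independent, and those of $X^{(k)}$ are $N(0,\Gamma_k)$ for a known nonsingular $\Gamma_k$. The vector $\epsilon$ is independent of the designs and has a density $f$.

The matrix $\Gamma_k$ describes the serial dependence of a covariate. The errors of different studies need not be independent.

Let $\tau=\tau_n$ be the scale of the risk, specified by Condition 2 below. For an informative set $\mathcal A\subseteq\{1,\dots,M\}$ and constants $\eta_k\ge0$, put $h_k=\eta_k\sqrt{s\tau}$ and

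$$\Theta=\big\{\theta:\ |w^{(k)}|_0\le s\ \text{ for }k\notin\mathcal A,\quad |w^{(k)}-\beta^*|_1\le h_k\ \text{ for }k\in\mathcal A\big\}. \tag{2.1}$$

The first constraint includes $k=0$. Every member of $\Theta$ has the property that

$$\text{each }w^{(k)}\text{ is within }\ell_1\text{ distance }C\sqrt{s\tau}\text{ of an }s\text{-sparse vector}. \tag{2.2}$$

### 2.2 The information function

For $D\in[0,\infty)^{M+1}$, let $U_D\sim N\{0,\tau\,\mathrm{diag}(D_0\Gamma_0,\dots,D_M\Gamma_M)\}$ be independent of $\epsilon$. With

$$D(\theta)=\tau^{-1}\big(|w^{(0)}|_2^2,\dots,|w^{(M)}|_2^2\big),$$

the vector $X\theta$ has the law of $U_{D(\theta)}$. For a density $q$, let $q_D(y)=\mathbb E\,q(y-U_D)$. Define the information density

$$\iota(D)=\log\frac{f(\epsilon)}{f_D(\epsilon+U_D)}.$$

Its mean is the mutual information between $U_D$ and $\epsilon+U_D$.

**Condition 2.** For each $D$, $\iota(D)/\Lambda$ converges to a finite constant $\mathsf I(D)$ in probability, and so does its mean. Moreover, $\mathsf I(D)\to0$ as $D\to0$, and $\mathsf I(D)\to\infty$ as $|D|_1\to\infty$.

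This is the information stability of channel coding theory; see Verdú and Han (1994). Section 4 shows that ergodicity is essentially enough for it.

### 2.3 The estimator

The procedure needs a linear filter that gives a rough initial estimate, and a working density for the errors.

**Condition 3.** For each $k$ there is a known $m_k\times n_k$ matrix $P_k$ with $m_k\ge c\Lambda$, such that the eigenvalues of $P_k\Gamma_kP_k^\top$ lie in $[c,C]$ and $\mathbb E|P_k\epsilon^{(k)}|_2^2\le C\tau m_k^2/\Lambda$.

**Condition 4.** A known density $W^0$ on $\mathbb R^N$ satisfies $\mathrm{KL}(f\,\|\,W^0)=o(\Lambda)$.

Condition 4 holds with $W^0=f$, so it does not restrict the minimax problem for a given error law. It measures how little needs to be known about that law.

**Algorithm 1: Code Length Transfer**

*Input:* the data, $s$, $\tau$, $\Gamma_k$, $P_k$, $W^0$ and a constant $\kappa>1$.

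1. For each $k$, let $\widetilde w^{(k)}$ minimize $|P_k(y^{(k)}-X^{(k)}w)|_2$ over $|w|_0\le2s$. Collect these columns in $\widetilde\theta$.
2. For $i\in\{0,1,\dots\}^{M+1}$, put $D^i_k=(1+1/N)^{i_k}/\Lambda$ and $\pi_i=\prod_k\{(i_k+1)(i_k+2)\}^{-1}$. Form the density $W=\sum_i\pi_iW^0_{D^i}$.
3. Put $\Delta=\sqrt{\tau/\Lambda}$ and $\bar s=\lfloor s\sqrt L\rfloor$. Compute
$$\widehat\theta=\arg\min_\vartheta\big\{-\log W(y-X\vartheta)+\kappa L|\vartheta|_0\big\}$$
over matrices with entries in $\Delta\mathbb Z$, $|\vartheta|_0\le\bar s$ and $|\vartheta-\widetilde\theta|_F\le\sqrt{\tau L}$.

*Output:* $\widehat\beta$, the target column of $\widehat\theta$.

Step 2 lets omitted variables be treated as additional noise. In Step 3, a variable is paid for once, however many studies use it. Neither $\mathcal A$ nor the $h_k$ appear.

## 3 Theoretical properties

### 3.1 The risk at a given parameter

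For $r>0$ and $S\subseteq\{1,\dots,p\}$, define

$$G(S)=\mathsf I\{D(\theta_{S^c})\},\qquad \Phi_r(S)=G(S)+r|S|/s. \tag{3.1}$$

Let $S_r$ be any minimizer of $\Phi_r$.

**Theorem 1.** *Assume Conditions 1–4 and (2.2). For every $r>\kappa$,*

$$|\widehat\beta-\beta^*|_2^2\le|\beta^*_{S_r^c}|_2^2+o_{\mathbb P}(\tau).$$

**Theorem 2.** *Assume Conditions 1–2 and (2.2). Suppose that $\theta$ has $O(s)$ nonzero rows, which take a bounded number of distinct values. Permute its rows uniformly at random. For every $0<r<1$ and every estimator $\check\beta$, even one that knows $f$ and the unpermuted matrix,*

$$|\check\beta-\beta^*|_2^2\ge|\beta^*_{S_r^c}|_2^2-o_{\mathbb P}(\tau).$$

Thus the minimization in (3.1), with $r$ near one, separates the variables that can be learned from those that cannot.

### 3.2 The minimax risk

A *profile* is a finite measure $\nu$ with finite support on $\mathbb R^{M+1}$. It represents a matrix with about $s\nu(\{a\})$ rows equal to $\sqrt{\tau/s}\,a$. Let $|\nu|$ be its mass and $D_k(\nu)=\int a_k^2\,d\nu$.

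Call $\nu$ *feasible* if $\nu(a_k\ne0)\le1$ for $k\notin\mathcal A$ and $\int|a_k-a_0|\,d\nu\le\eta_k$ for $k\in\mathcal A$. Call it *$r$-hidden* if

$$\mathsf I\{D(\nu)\}-\mathsf I\{D(\nu')\}\le r(|\nu|-|\nu'|)\qquad\text{for all }0\le\nu'\le\nu. \tag{3.2}$$

Informally, no group of rows conveys as much information as is needed to locate it. Define the nondecreasing function

$$\mathcal R(r)=\sup\{D_0(\nu):\ \nu\text{ is feasible and }r\text{-hidden}\}.$$

**Theorem 3.** *Assume Conditions 1–4, and let $\delta>0$.*

*(i) For $r>\kappa$,* $\ \sup_{\Theta}\mathbb P\big[|\widehat\beta-\beta^*|_2^2\ge\tau\{\mathcal R(r)+\delta\}\big]\to0$.

*(ii) For $0<r<1$,* $\ \inf_{\check\beta}\sup_{\Theta}\mathbb P\big[|\check\beta-\beta^*|_2^2\ge\tau\{\mathcal R(r)-\delta\}\big]\to1$.

We call $v_n$ the *exact minimax risk* if $\inf_{\check\beta}\sup_\Theta\mathbb P(|\check\beta-\beta^*|_2^2\ge tv_n)$ tends to zero for every $t>1$ and to one for every $t<1$. Since $\kappa>1$ is arbitrary, the exact minimax risk is $\tau\mathcal R(1)$ whenever $\mathcal R$ is continuous at one. Continuity holds in all three corollaries below.

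## 4 Application to time series

Suppose that the studies are observed on the same $n$ dates. Let $\Gamma_k=\{\gamma_k(t-t')\}$, where $\sum_l|\gamma_k(l)|<\infty$ and $g_k(\omega)=\sum_l\gamma_k(l)e^{-il\omega}>0$. Let $\epsilon_t\in\mathbb R^{M+1}$ be a fixed stationary ergodic process with finite variance. Every causal function of i.i.d. innovations is ergodic.

The entropy rate is $\mathsf H(\epsilon)=\lim n^{-1}H(\epsilon_1,\dots,\epsilon_n)$, where $H$ is differential entropy. We say that the process *has a score* if there are square integrable functions $\rho_{t,k}$ of the whole error sequence such that

$$\mathbb E\{\partial\psi/\partial\epsilon_{t,k}\}=\mathbb E(\rho_{t,k}\psi) \tag{4.1}$$

for every bounded $\psi$ of finitely many coordinates with two bounded continuous derivatives. In that case put

$$J_k=\sum_l\gamma_k(l)\,\mathbb E(\rho_{0,k}\rho_{l,k})>0.$$

For Gaussian errors whose spectral density matrix $F$, normalized like $g_k$, has an integrable inverse, $J_k=(2\pi)^{-1}\int_{-\pi}^{\pi}g_k(F^{-1})_{kk}\,d\omega$.

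**Theorem 4.** *Assume Condition 1 in this setting, and take $P_k=I$.*

*(i) If $\mathsf H(\epsilon)>-\infty$ and $\Lambda/n\to R\in(0,\infty)$, then Conditions 2–4 hold with $\tau=1$,*

$$\mathsf I(D)=\{\mathsf H(\epsilon+U_D)-\mathsf H(\epsilon)\}/R,$$

*and a density $W^0$ that does not depend on the error law.*

*(ii) If the process has a score and $\Lambda/n\to0$, then Conditions 2–4 hold with $\tau=\Lambda/n$, $\mathsf I(D)=\frac12\sum_kJ_kD_k$ and $W^0=f$.*

**Remark 1.** The studies may instead form independent groups whose lengths satisfy $n_k/n\to\lambda_k\in(0,\infty)$. Information densities add over groups, so $\mathsf I$ is the sum of the groups' functions, weighted by their relative lengths. This includes mutually independent studies.

In case (i), $\mathcal R(r)$ is a monotone function of $rR$. For any fixed $\mathcal A$ and $\eta$, Theorem 3 therefore gives the exact minimax risk for all but countably many $R$. The next case has no exceptions.

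**Corollary 1.** *In case (i), suppose that $M=0$, or that all sources are informative with $h_k=0$. The exact minimax risk is the unique root $v$ of*

$$\mathsf H(\epsilon+U_{(v,\dots,v)})-\mathsf H(\epsilon)=R. \tag{4.2}$$

*Without knowing the error law, Algorithm 1 has squared error at most the root for $\kappa R$, plus $o_{\mathbb P}(1)$.*

For Gaussian errors, the Kolmogorov–Szegő formula turns (4.2) into

$$\frac1{4\pi}\int_{-\pi}^{\pi}\log\det\big\{I+vF^{-1}\mathrm{diag}(g_0,\dots,g_M)\big\}\,d\omega=R.$$

**Remark 2.** Take $M=0$ and $\Gamma_0=I$, and let $\sigma^2$ be the error variance. The entropy power inequality gives

$$v\le\frac{e^{2\mathsf H(\epsilon)}}{2\pi e}(e^{2R}-1)\le\sigma^2(e^{2R}-1),$$

with equality throughout exactly for Gaussian white noise. With serially independent covariates, every form of serial dependence in the errors therefore strictly lowers the minimax risk. The gain is available without modelling that dependence.

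**Corollary 2.** *In case (ii), with or without the groups of Remark 1, let $t(d)>0$ solve*

$$n_0J_0t^2+\sum_{k\in\mathcal A}n_kJ_k(t-d_k)_+^2=2\log(p/s),\qquad d\in[0,\infty)^{\mathcal A}. \tag{4.3}$$

*The exact minimax risk is*

$$s\cdot\sup\big\{\mathbb E\,t(d)^2:\ \mathbb E\,d_k\le h_k/s\ \text{ for all }k\in\mathcal A\big\},$$

*where the supremum is over random vectors $d$ with finitely many values.*

An equation of the form (4.3) also governs the order of honest confidence intervals in Meng and Li (2026).

**Remark 3.** Consider one informative source.

- At $h_1=0$, the risk is $2\Lambda/(n_0J_0+n_1J_1)$.
- As $n_1/n_0$ increases, it approaches $\min[h_1\{2L/(n_0J_0)\}^{1/2},\,2\Lambda/(n_0J_0)]$.
- Similarity stops helping exactly at $h_1=s\{2L/(n_0J_0)\}^{1/2}$.

A source with unrelated coefficients can still help, because $J_0$ depends on the joint error law. With $\Gamma_0=I$ and white Gaussian errors of cross-correlation $\varrho$, such a source reduces the risk to $2\sigma^2(1-\varrho^2)\Lambda/n$. This is the sparse counterpart of the gain in Zellner (1962), and it is lost if dissimilar sources are discarded.

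The general theory does not require stationarity. Random walk covariates, for which Mei and Shi (2024) analysed the Lasso, give a different rate.

**Corollary 3.** *Assume Condition 1 with $M=0$ and $\Lambda=o(n)$. Let the covariates be standard Gaussian random walks started at zero, and let the errors be i.i.d. $N(0,\sigma^2)$. The exact minimax risk is $4\sigma^2\{s\log(p/s)/n\}^2$.*

## 5 Discussion

The results have four limits. Our covariate model is narrower than that of Liu, Jia and Guo (2025), and correlated coordinates would change the constants. The sample sizes in Section 4 may have any fixed ratios, but not diverging ones. When $\Lambda=o(n)$, adaptation to the error law is proved only for families that satisfy Condition 4. Finally, Algorithm 1 is an exhaustive search. Gamarnik and Zadik (2022) give evidence of computational barriers in this type of problem, even with independent errors.

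## S1 Proof of Theorem 1

We repeatedly use the following fact. If $Y$ has density $g$, and $q\ge0$ has integral at most one, then $\mathbb E\{q(Y)/g(Y)\}\le1$. Hence

$$\mathbb E\big[\log\{g(Y)/q(Y)\}\big]_-\le1. \tag{S1.1}$$

**Lemma 1.** *Under Conditions 1–2, the following hold.*

*(i) For $E\ge0$, the increment $\mathsf I(D+E)-\mathsf I(D)$ is nonnegative and nonincreasing in $D$. The function $\mathsf I$ is uniformly continuous, concave along nonnegative directions, and strictly increasing in each coordinate.*

*(ii) If $D_n\le D_n'$, $\mathsf I(D_n')$ is bounded and $\mathsf I(D'_n)-\mathsf I(D_n)\to0$, then $D_n'-D_n\to0$.*

*(iii) For bounded deterministic $D_n$, $\iota(D_n)\le\Lambda\{\mathsf I(D_n)+o_{\mathbb P}(1)\}$.*

*Proof.* Let $Y=\epsilon+U_D$, and let $V$ be an independent copy of $U_E$. Then

$$\iota(D+E)-\iota(D)=\log\{f_D(Y)/f_{D+E}(Y+V)\}. \tag{S1.2}$$

The mean of (S1.2) is the mutual information between $V$ and $Y+V$. It is nonnegative, and it decreases in $D$ by data processing. The limiting increment therefore lies in $[0,\mathsf I(E)]$, which gives uniform continuity. Decreasing increments give concavity. A concave function on $[0,\infty)$ that tends to infinity is strictly increasing. This proves (i), and (ii) follows by compactness.

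For (iii), pass to a subsequence with $D_n\to D$, and put $D'=D+(\delta,\dots,\delta)$. Applying (S1.1) to (S1.2), conditionally on $V$, gives $\iota(D_n)\le\iota(D')+O_{\mathbb P}(1)$. Use Condition 2 and let $\delta\downarrow0$. ∎

The next lemma is the main tool. Condition 2 has no rate, but the Gaussian covariates upgrade it to an exponential bound. The principle is that of the blowing-up method (Ahlswede, Gács and Körner, 1976). The gradient inequality in the proof is a form of an estimate of Hamilton (1993).

**Lemma 2.** *Assume Conditions 1–2, and let $b,\delta>0$. There are $c>0$ and events $\mathcal G_n$, determined by $\epsilon$, with $\mathbb P(\mathcal G_n)\to1$ and the following property. For all large $n$, all $D$, and all $q\ge0$ with $\int q\le1$,*

$$\mathbb P\Big[\mathcal G_n,\ \log\frac{f(\epsilon)}{q(\epsilon+U_D)}\le\Lambda\{\mathsf I(D)\wedge b-\delta\}\Big]\le e^{-c\Lambda}.$$

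*The same bound holds for random $q$ independent of $(\epsilon,U_D)$.*

*Proof.* First fix $D$, put $I=\mathsf I(D)$, and write $U_D=Kz$ with $z$ standard Gaussian. For integers $\ell$, let $f^\ell=f\,\mathbb I\{e^{\ell-1}<f\le e^\ell\}$. Its convolution with the law of $U_D$ satisfies $f^\ell_D\le\min(e^\ell,f_D)$.

Condition on $\epsilon$, take $\ell=\lceil\log f(\epsilon)\rceil$, and define

$$\chi(z)=\log\{e^\ell/f_D^\ell(\epsilon+Kz)\}\ge\max\{0,\iota(D)\}.$$

Then $e^{-\chi}=\phi*\varphi$, where $\varphi$ is the standard Gaussian density and $\phi(z)=e^{-\ell}f^\ell(\epsilon+Kz)\in[0,1]$. If $\phi=0$ almost everywhere, then $\chi=\infty$ and (S1.3) below is trivial.

Otherwise, $-\nabla\chi(z)$ is the mean of the probability density $u\mapsto e^{\chi(z)}\phi(z+u)\varphi(u)$. The relative entropy of this density with respect to $\varphi$ is at most $\chi(z)$. It is also at least half the squared norm of the mean. Hence $|\nabla\chi|_2^2\le2\chi$, and $\sqrt\chi$ is 1-Lipschitz.

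Let $\mathcal G_n$ be the event that $\mathbb P\{\iota(D)\ge\Lambda(I-\delta/4)\mid\epsilon\}\ge1/2$. Its probability tends to one by Condition 2. On this event, Gaussian concentration of $\sqrt\chi$ about its median gives

$$\mathbb P\{\chi(z)<\Lambda(I-\delta/2)\mid\epsilon\}\le e^{-c\Lambda}. \tag{S1.3}$$

When $I\le\delta/2$, the left side is zero.

Now suppose that $\chi(z)\ge\Lambda(I-\delta/2)$ and $\log\{f(\epsilon)/q(Y)\}\le\Lambda(I-\delta)$, where $Y=\epsilon+U_D$. Then

$$f_D^\ell(Y)\le e^{\ell-\Lambda(I-\delta/2)},\qquad e^\ell\le q(Y)e^{1+\Lambda(I-\delta)}.$$

The pair $(\ell,Y)$ has joint density $f_D^\ell(y)$. Summing a geometric series, this event has probability at most

$$\int\sum_\ell e^{\ell-\Lambda(I-\delta/2)}\,\mathbb I\{e^\ell\le q(y)e^{1+\Lambda(I-\delta)}\}\,dy\le5e^{-\Lambda\delta/2}.$$

This proves the claim for fixed $D$.

By Lemma 1 and the divergence of $\mathsf I$, there is a finite set such that every $D$ dominates a member $D'$ with $\mathsf I(D')\ge\mathsf I(D)\wedge b-\delta$. Intersect the events belonging to its members. Write $U_D=U_{D'}+V$ with $V$ independent, condition on $V$, and apply the fixed case to $q(\cdot+V)$. Renaming $2\delta$ as $\delta$ gives the result. Random $q$ is handled by conditioning. ∎

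A vector $u$, stripped of its $m$ largest entries, has squared norm at most $|u|_1^2/m$. So (2.2) has two consequences. Each $w^{(k)}$ is within $\ell_2$ distance $O(\sqrt\tau)$ of a $2s$-sparse vector. There is also a deterministic set $B$ with

$$|B|\le\bar s,\qquad D(\theta_{B^c})\to0. \tag{S1.4}$$

The first consequence shows that $\min_S\Phi_r(S)=O(1)$. Hence $|S_r|=O(s)$ and $D(\theta_{S_r^c})=O(1)$.

**Lemma 3.** *Under Conditions 1 and 3 and (2.2), $|\widetilde\theta-\theta|_F=O_{\mathbb P}(\sqrt\tau)$.*

*Proof.* Fix a study and drop its index. Put $Z=PX$ and $e=P\epsilon$. For $t\le1/2$, the unit vectors with at most $4s$ nonzero entries have a $t$-net, formed support by support, of size at most $e^{C\Lambda}(3/t)^{4s}$. For each such vector $u$, $Zu\sim N(0,P\Gamma P^\top)$.

Gaussian tail bounds on a $1/2$-net give, with probability tending to one,

$$\sup_u|Zu|_2\le C_1\sqrt m,\qquad\sup_u|e^\top Zu|\le C_1|e|_2\sqrt\Lambda.$$

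Also, $\mathbb P(|Zu|_2\le2C_1t\sqrt m)\le(Ct)^m$. Since $\Lambda=O(m)$ and $s=o(m)$, a union bound with a small fixed $t$ gives $\inf_u|Zu|_2\ge C_1t\sqrt m$ with probability tending to one.

Let $\bar w$ be the $2s$-sparse approximation of $w$, and put $u=\widetilde w-\bar w$. The definition of $\widetilde w$ yields

$$cm|u|_2^2\le|Zu|_2^2\le2e^\top Zu+2|Z(w-\bar w)|_2|Zu|_2\le O_{\mathbb P}(m\sqrt\tau)|u|_2.\qquad∎$$

**Proof of Theorem 1.** The estimator minimizes

$$\mathcal L(\vartheta)=\frac1\Lambda\log\frac{f(\epsilon)}{W(y-X\vartheta)}+\kappa\frac{|\vartheta|_0}s.$$

Let $\Phi^*=\min_S\Phi_\kappa(S)$, fix $b>1+\sup_n\Phi^*$, and let $\widehat S$ be the row support of $\widehat\theta$.

Let $\mathcal V$ be the deterministic set of grid matrices with $|\vartheta|_0\le\bar s$ and $|\vartheta-\theta|_F\le2\sqrt{\tau L}$. By Lemma 3, $\widehat\theta\in\mathcal V$ with probability tending to one. The radius equals $2L\sqrt s$ grid units. A volume bound therefore shows that, for any $T$ with $|T|\le\bar s$,

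$$\#\{\vartheta_T:\vartheta\in\mathcal V\}\le(CL)^{(M+1)\bar s}=e^{o(\Lambda)}. \tag{S1.5}$$

*Step 1: an upper bound on the minimum.* In the rows $S_\kappa\cup\{1\}$, move each entry of $\theta$ to a grid point at distance between $\Delta$ and $2\Delta$. Set the other rows to zero, and call the result $\theta^\circ$. Then $D^\circ=D(\theta-\theta^\circ)$ equals $D(\theta_{S_\kappa^c})$ up to $O(1/L)$ or is smaller, and its coordinates are at least $1/\Lambda$. By Lemma 3, $\theta^\circ$ belongs to the search set with probability tending to one.

Choose $i$ with $D^\circ\le D^i\le(1+1/N)D^\circ$. Then $\log(1/\pi_i)=O(\log N+\log\log\Lambda)=o(\Lambda)$. The density of $U_{D^\circ}$ is at most $e^{1/2}$ times that of $U_{D^i}$, so $W\ge e^{-o(\Lambda)}W^0_{D^\circ}$.

Let $Y=y-X\theta^\circ$. By data processing and Condition 4, $\log\{f_{D^\circ}(Y)/W^0_{D^\circ}(Y)\}$ has mean $o(\Lambda)$. By (S1.1), it is $o_{\mathbb P}(\Lambda)$. Lemma 1(iii) now gives

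$$\mathcal L(\widehat\theta)\le\Phi^*+o_{\mathbb P}(1). \tag{S1.6}$$

*Step 2: few rows outside $B$ are selected.* Let $\zeta$ range over the restrictions $\vartheta_{B^c}$ with $\vartheta\in\mathcal V$. By (S1.5),

$$Z_0:=\sum_\zeta e^{-L|\zeta|_0}\le e^{o(\Lambda)}(1+s/p)^p=e^{o(\Lambda)}.$$

Define the density

$$q(\cdot)=Z_0^{-1}\sum_\zeta e^{-L|\zeta|_0}\,W\{\cdot+X(\theta_{B^c}-\zeta)\}.$$

It depends only on the columns outside $B$. For every $\vartheta\in\mathcal V$,

$$W(y-X\vartheta)\le Z_0\,e^{L|\vartheta_{B^c}|_0}\,q\{\epsilon+X(\theta_B-\vartheta_B)\}.$$

Apply Lemma 2 with a union bound over the $e^{o(\Lambda)}$ values of $\vartheta_B$. This gives

$$\mathcal L(\widehat\theta)\ge\mathsf I\{D(\theta_B-\widehat\theta_B)\}\wedge b+\kappa\frac{|\widehat S\cap B|}s+(\kappa-1)\frac{|\widehat S\setminus B|}s-o_{\mathbb P}(1).$$

By (S1.4) and Lemma 1(i), $\mathsf I\{D(\theta_B-\widehat\theta_B)\}\ge G(\widehat S\cap B)-o(1)$. The first two terms thus sum to at least $\Phi^*-o(1)$. Comparison with (S1.6) yields $|\widehat S\setminus B|=o_{\mathbb P}(s)$.

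*Step 3: the selected rows are estimated accurately.* Fix $\delta>0$ and take $c$ from Lemma 2. At most $e^{c\Lambda/2+o(\Lambda)}$ members of $\mathcal V$ satisfy $|\vartheta_{B^c}|_0\le cs/2$. By Step 2, $\widehat\theta$ is among them with probability tending to one. Apply Lemma 2 to each of them with $q=W$. Since $\delta$ is arbitrary, (S1.6) and the choice of $b$ give

$$\mathsf I\{D(\theta-\widehat\theta)\}+\kappa|\widehat S|/s\le\Phi^*+o_{\mathbb P}(1).$$

As $D(\theta-\widehat\theta)\ge D(\theta_{\widehat S^c})$, the left side is at least $\Phi_\kappa(\widehat S)\ge\Phi^*$. By Lemma 1(ii),

$$\Phi_\kappa(\widehat S)=\Phi^*+o_{\mathbb P}(1),\qquad D(\theta-\widehat\theta)=D(\theta_{\widehat S^c})+o_{\mathbb P}(1). \tag{S1.7}$$

*Step 4: comparison with $S_r$.* Put $\xi=|S_r\setminus\widehat S|/s$. Then

$$r\xi\le G(\widehat S\cap S_r)-G(S_r)\le G(\widehat S)-G(\widehat S\cup S_r)\le\kappa\xi+o_{\mathbb P}(1).$$

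The three inequalities follow from the minimality of $S_r$, from Lemma 1(i), and from (S1.7), respectively. Since $r>\kappa$, all terms are $o_{\mathbb P}(1)$. Lemma 1(ii) gives

$$D(\theta_{\widehat S^c})=D(\theta_{(\widehat S\cup S_r)^c})+o_{\mathbb P}(1)\le D(\theta_{S_r^c})+o_{\mathbb P}(1).$$

Combine this with (S1.7) and take the coordinate $k=0$. ∎

## S2 Proof of Theorem 2

Reveal the positions of the rows from $S_r$, and subtract their contribution from $y$. This can only help the estimator. The remaining matrix $\vartheta$ is a uniform arrangement of $m=O(s)$ nonzero rows among $p'\sim p$ positions. The vector $D=D(\vartheta)$ is deterministic and bounded.

Given $X$, the response has density $Z(y)=\mathbb E_{\vartheta'}f(y-X\vartheta')$, where $\vartheta'$ follows the prior. Apply (S1.1) with $g=Z$ and $q=f_D$, and then use Lemma 1(iii). We obtain

$$Z(y)\ge f(\epsilon)\exp[-\Lambda\{\mathsf I(D)+o_{\mathbb P}(1)\}]. \tag{S2.1}$$

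Condition on $\vartheta$, and let $A$ be its row support. Split $Z(y)=\sum_\alpha Z_\alpha$ according to the value $\alpha$ of $\vartheta'_A$. There are $e^{O(s)}$ such values. If $\alpha$ has row support $T\subseteq A$, its prior probability satisfies

$$\pi(\alpha)\le(m/p')^{|T|}\le e^{-L|T|+O(s)}.$$

Moreover,

$$Z_\alpha=\pi(\alpha)\,q_\alpha\{\epsilon+X(\vartheta-\alpha)\},\qquad q_\alpha(\cdot)=\mathbb E_{\vartheta'}\{f(\cdot-X\vartheta'_{A^c})\mid\vartheta'_A=\alpha\}.$$

The density $q_\alpha$ involves only columns outside $A$, and $D(\vartheta-\alpha)\ge D(\vartheta_{A\setminus T})$.

Put $Q_T=\mathsf I(D)-\mathsf I\{D(\vartheta_{A\setminus T})\}$. The minimality of $S_r$ gives $Q_T\le r|T|/s$. Lemma 2, a union bound and (S2.1) show that, uniformly in $\alpha$,

$$\frac1\Lambda\log\frac{Z_\alpha}{Z(y)}\le Q_T-\frac{|T|}s+o_{\mathbb P}(1)\le-\Big(\frac1r-1\Big)Q_T+o_{\mathbb P}(1).$$

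Now draw $\vartheta'$ from the posterior, and let $T$ be the intersection of its support with $A$. Summing over $\alpha$ shows that $Q_T=o_{\mathbb P}(1)$. By Lemma 1(ii), $D(\vartheta_T)=o_{\mathbb P}(1)$.

Let $\beta$ and $\beta'$ be the target columns of $\vartheta$ and $\vartheta'$. Since $|\beta^\top\beta'|\le|\beta_T|_2|\beta'|_2$, bounded convergence gives $\mathbb E(\beta^\top\beta')^2=o(\tau^2)$. Given the data, $\beta$ and $\beta'$ are i.i.d. Hence every data-dependent unit vector $u$ satisfies

$$\mathbb E(u^\top\beta)^2\le\mathbb E\big|\mathbb E(\beta\beta^\top\mid\text{data})\big|_F\le\{\mathbb E(\beta^\top\beta')^2\}^{1/2}=o(\tau).$$

Take $u$ along the restriction of $\check\beta$ to the unrevealed coordinates. The loss is at least $|\beta|_2^2-(u^\top\beta)^2=|\beta^*_{S_r^c}|_2^2-o_{\mathbb P}(\tau)$. ∎

## S3 Proof of Theorem 3

(i) Take any sequence $\theta\in\Theta$. Let $\nu$ put mass $1/s$ at $\sqrt{s/\tau}$ times each row of $\theta$ outside $S_r$. This profile is feasible.

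By the minimality of $S_r$, (3.2) holds whenever $\nu'$ keeps each row wholly or not at all. By Lemma 1(i), its left side is convex in the weight of each row separately. Its right side is affine in these weights. So (3.2) holds for every $\nu'\le\nu$, and $|\beta^*_{S_r^c}|_2^2\le\tau\mathcal R(r)$. Theorem 1 applies to every such sequence, which proves the uniform statement.

(ii) Let $\nu$ be feasible and $r$-hidden. An atom at zero can be removed without affecting either property. Let $\theta$ have $\lfloor s\nu(\{a\})\rfloor$ rows equal to $\sqrt{\tau/s}\,a$ for each atom $a$, and zero rows elsewhere. All its row permutations lie in $\Theta$.

Fix $r<r'<1$. Minimality and (3.2) give

$$r'|S_{r'}|/s\le G(\emptyset)-G(S_{r'})\le r|S_{r'}|/s+O(1/s).$$

Thus $|S_{r'}|=O(1)$ and $|\beta^*_{S_{r'}^c}|_2^2/\tau\to D_0(\nu)$. Apply Theorem 2 with $r'$, choosing $\nu$ with $D_0(\nu)>\mathcal R(r)-\delta$. ∎

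## S4 Proof of Theorem 4

In both cases the eigenvalues of $\Gamma_k$ lie in $[c,C]$ and $\tau\asymp\Lambda/n$. So Condition 3 holds with $m_k=n$.

**Proof of (i).** We use the theorem of Barron (1985), with an i.i.d. Gaussian reference measure. For a stationary ergodic process $Y$ with densities $f_Y$, finite variance and finite entropy rate, it gives $-n^{-1}\log f_Y(Y_1,\dots,Y_n)\to\mathsf H(Y)$ almost surely.

The Gaussian process $U_D$ is mixing and independent of $\epsilon$, so $\epsilon+U_D$ is ergodic. Apply the theorem to $\epsilon$ and to $\epsilon+U_D$. This gives the stated limit of $\iota(D)/\Lambda$. The means converge by the definition of the entropy rate.

Let $H_K$ denote the entropy of $K$ consecutive observations. Relative entropy with respect to the Gaussian law is lower semicontinuous, and second moments converge as $D\to0$. Therefore

$$\limsup_{D\to0}\mathsf H(\epsilon+U_D)\le\limsup_{D\to0}\frac{H_K(\epsilon+U_D)}K\le\frac{H_K(\epsilon)}K.$$

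Letting $K\to\infty$ shows that $\mathsf I(D)\to0$. Using study $k$ alone, $\mathbb E\iota(D)\ge H(U_D^{(k)})-H(\epsilon^{(k)})\ge(n/2)\log(cD_k)$. So $\mathsf I$ diverges, and Condition 2 holds.

We next construct a universal density, in the manner of Ryabko (2009). For each $K$, enumerate the densities $q_{K,1},q_{K,2},\dots$ on $\mathbb R^{(M+1)K}$ that are proportional to $\varphi$ times a step function of the following kind. The step function takes positive rational values, and is constant on each of finitely many dyadic cubes and on the complement of their union.

Relative entropy is the supremum of its discretizations over finite partitions from a generating field (Gray, 2011). It follows that $\inf_i\mathbb E\{-\log q_{K,i}(\epsilon_1,\dots,\epsilon_K)\}=H_K(\epsilon)$.

Let $W^{K,i}$ be the product of $q_{K,i}$ over consecutive blocks of $K$ dates, with $\varphi$ on the remaining dates. Put $W^0=\sum_{K,i\ge1}2^{-K-i}W^{K,i}$. By stationarity, for every $K$,

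$$\limsup_n n^{-1}\mathrm{KL}(f\,\|\,W^0)\le H_K(\epsilon)/K-\mathsf H(\epsilon).$$

The right side tends to zero as $K\to\infty$, which proves Condition 4.

**Proof of (ii).** Let $\Sigma=KK^\top$ be the covariance matrix of $U_D=Kz$, and put $J=\sum_kJ_kD_k$. The score is determined by (4.1), so it is jointly stationary with the errors.

Identity (4.1) says that $f$ has weak gradient $-f\,\mathbb E(\rho\mid\epsilon_1,\dots,\epsilon_n)$. In particular, $\sqrt f$ has a square integrable gradient. Gross's (1975) Gaussian logarithmic Sobolev inequality states that $\mathrm{Ent}(\phi)\le\frac12\mathbb E(|\nabla\phi|_2^2/\phi)$. Apply it to $\phi(z)=f(y-Kz)$ and integrate over $y$. With Jensen's inequality, this gives

$$\mathbb E\iota(D)\le\tfrac12\mathbb E(\rho^\top\Sigma\rho)=\Lambda\{J/2+o(1)\}. \tag{S4.1}$$

For the reverse bound, choose test functions $\psi_k$ as in (4.1), within $L^2$ distance $\delta$ of $\rho_{0,k}$. Let $\Psi(y)\in\mathbb R^N$ have the time-$t$ shift of $\psi_k$ as its $(t,k)$ entry, with zeros at the boundedly many boundary dates. Put

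$$\Xi(u,y)=u^\top\Psi(y)-\tfrac12\Psi(y)^\top\Sigma\Psi(y).$$

For every fixed $y$, $\mathbb E\,e^{\Xi(U_D,y)}=1$. With $Y=\epsilon+U_D$, it follows that $\mathbb E\,e^{\Xi(U_D,Y)-\iota(D)}\le1$. Hence $\iota(D)\ge\Xi(U_D,Y)-O_{\mathbb P}(1)$.

Expand $\Psi$ around $\epsilon$, and compute Gaussian moments conditionally on $\epsilon$. Since $\nabla\Psi$ is bounded and banded in time,

$$U_D^\top\Psi(Y)=\mathrm{tr}\{\Sigma\nabla\Psi(\epsilon)\}+O_{\mathbb P}(\sqrt{n\tau}+n\tau^{3/2}),$$

$$\Psi(Y)^\top\Sigma\Psi(Y)=\Psi(\epsilon)^\top\Sigma\Psi(\epsilon)+O_{\mathbb P}(n\tau^{3/2}).$$

Both remainders are $o_{\mathbb P}(\Lambda)$, because $n\tau=\Lambda\to\infty$ and $\tau\to0$. By the ergodic theorem and (4.1), the two leading terms, divided by $\Lambda$, converge to

$$\sum_kD_k\sum_l\gamma_k(l)\,\mathbb E(\psi_k\rho_{l,k})\qquad\text{and}\qquad\sum_kD_k\sum_l\gamma_k(l)\,\mathbb E(\psi_k\psi_{l,k}),$$

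where $\psi_{l,k}$ is the time-$l$ shift of $\psi_k$. Each limit is $J+O(\delta)$.

As $\delta$ is arbitrary, $\iota(D)/\Lambda\ge J/2-o_{\mathbb P}(1)$. Also $\mathbb E\,\iota(D)_-\le1$, by (S1.1) conditionally on $U_D$. Together with (S4.1), these facts give $\iota(D)/\Lambda\to J/2$ in $L^1$. ∎

## S5 Proofs of the corollaries

**Proof of Corollary 1.** Every atom of a feasible profile has equal coordinates, and the nonzero atoms have total mass at most one. Removing them in (3.2) gives $\mathsf I(v,\dots,v)\le r$, where $v=D_0(\nu)$.

Conversely, suppose that $\mathsf I(v,\dots,v)=r$. By concavity, a unit mass at $(\sqrt v,\dots,\sqrt v)$ satisfies (3.2). Thus $\mathcal R$ is the inverse of the continuous, strictly increasing function $v\mapsto\mathsf I(v,\dots,v)$. Theorems 3 and 4 finish the proof. ∎

**Proof of Corollary 2.** Here $\mathsf I(D)=\sum_kc_kD_k$ with $c_k=\lim n_kJ_k/(2n)$. A profile is therefore $r$-hidden exactly when each atom satisfies $\sum_kc_ka_k^2\le r$.

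Take $r=1$, and let $a(d)>0$ solve $c_0a^2+\sum_{k\in\mathcal A}c_k(a-d_k)_+^2=1$. An atom with $|a_k-a_0|=d_k$ has $|a_k|\ge(|a_0|-d_k)_+$, and hence $|a_0|\le a(d)$. Conversely, take $a_0=a(d)$, $a_k=\{a(d)-d_k\}_+$ for $k\in\mathcal A$, and all other coordinates zero. This atom is allowed, and its contrasts are at most $d$.

Atoms with $a_0=0$ can be dropped, and unused mass can be placed at $d=0$. Therefore

$$\mathcal R(1)=V(\eta):=\sup\{\mathbb E\,a(d)^2:\mathbb E\,d\le\eta\}.$$

Rescaling gives $\mathcal R(r)=rV(\eta/\sqrt r)$. This is continuous in $r>0$, because $V$ is finite and concave. Multiplying $a$ and $d$ by $\sqrt{\tau/s}$ gives (4.3). ∎

**Proof of Corollary 3.** Put $\tau=\sigma^2\Lambda^2/n^2$, and let $\mu_i$ be the eigenvalues of $\tau D\Gamma_0/\sigma^2$. Diagonalization gives

$$\mathbb E\iota(D)=\tfrac12\sum_i\log(1+\mu_i),\qquad\mathrm{Var}\,\iota(D)=\sum_i\frac{\mu_i}{1+\mu_i}\le2\mathbb E\iota(D).$$

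The matrix $\Gamma_0^{-1}$ is tridiagonal, with diagonal $(2,\dots,2,1)$, off-diagonal entries $-1$ and determinant one. Define $u\ge0$ by $2\cosh u=2+\tau D/\sigma^2$. The three-term recursion for determinants yields

$$\prod_i(1+\mu_i)=\frac{\cosh\{(n+1/2)u\}}{\cosh(u/2)}.$$

Since $u\sim\sqrt D\,\Lambda/n$, Condition 2 holds with $\mathsf I(D)=\sqrt D/2$.

The $i$th smallest eigenvalue of $\Gamma_0^{-1}$ is $4\sin^2\{(2i-1)\pi/(4n+2)\}\le\pi^2i^2/n^2$. Let the rows of $P_0$ be the first $m=\lceil\Lambda\rceil$ of these eigenvectors, scaled so that $P_0\Gamma_0P_0^\top=I$. Then $\mathbb E|P_0\epsilon|_2^2\le\sigma^2\pi^2m^3/n^2$, which is Condition 3.

Take $W^0=f$. The argument for Corollary 1 gives $\mathcal R(r)=\mathsf I^{-1}(r)=4r^2$, and Theorem 3 applies. ∎

## Bibliography

Ahlswede, R., Gács, P., and Körner, J. (1976). Bounds on conditional probabilities with applications in multi-user communication. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 34:157–177.

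Barron, A. R. (1985). The strong ergodic theorem for densities: generalized Shannon–McMillan–Breiman theorem. *The Annals of Probability*, 13:1292–1303.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37:1034–1054.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *The Annals of Statistics*, 43:1535–1567.

Gamarnik, D. and Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *The Annals of Statistics*, 50:880–903.

Gray, R. M. (2011). *Entropy and Information Theory*, 2nd edition. Springer, New York.

Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97:1061–1083.

Guo, Y., Ghosh, S., Weng, H., and Maleki, A. (2024). A note on the minimax risk of sparse linear regression. arXiv:2405.05344.

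Hamilton, R. S. (1993). A matrix Harnack estimate for the heat equation. *Communications in Analysis and Geometry*, 1:113–126.

Jin, Y., Kim, Y.-H., and Rao, B. D. (2011). Limits on support recovery of sparse signals via multiple-access communication techniques. *IEEE Transactions on Information Theory*, 57:7877–7892.

Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society Series B*, 84:149–173.

Liu, Z., Jia, S., and Guo, X. (2025). Statistical inference for high-dimensional time dependent linear models with knowledge transfer. *Statistica Sinica*, preprint SS-2025-0335, doi:10.5705/ss.202025.0335.

Luneau, C., Barbier, J., and Macris, N. (2020). Information theoretic limits of learning a sparse rule. *Advances in Neural Information Processing Systems*, 33.

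Mei, Z. and Shi, Z. (2024). On LASSO for high dimensional predictive regression. *Journal of Econometrics*, 242:105809.

Meng, X. and Li, Y. (2026). Fundamental limits of honest inference with heterogeneous transfer sources. arXiv:2611.14684.

Reeves, G., Xu, J., and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *Proceedings of the 32nd Conference on Learning Theory*.

Ryabko, B. (2009). Compression-based methods for nonparametric prediction and estimation of some characteristics of time series. *IEEE Transactions on Information Theory*, 55:4309–4315.

Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. *IEEE Transactions on Information Theory*, 63:593–620.

Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *The Annals of Statistics*, 44:1038–1068.

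Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association*, 118:2684–2697.

Verdú, S. and Han, T. S. (1994). A general formula for channel capacity. *IEEE Transactions on Information Theory*, 40:1147–1157.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electronic Journal of Statistics*, 6:38–90.

Wu, W. B. and Wu, Y. (2016). Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. *Electronic Journal of Statistics*, 10:352–379.

Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *Journal of the American Statistical Association*, 57:348–368.

Ziv, J. (1985). Universal decoding for finite-state channels. *IEEE Transactions on Information Theory*, 31:453–460.
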